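# Sample reuse in randomized algorithms for parameter-dependent linear matrix inequalities

Claude

*Autonomous unpublished manuscript*

Oishi's stopping rule makes a randomized algorithm for a parameter-dependent linear matrix inequality in $n$ variables terminate in one of two ways. The algorithm either returns a point whose violation probability is below $\epsilon$ with confidence $1-\delta$, or certifies that a search ball of radius $R$ contains no feasible ball of radius $r$. The number of parameter values that it draws grows with $R/r$. We obtain the same two guarantees from only $\mathrm O((n+\ln(1/\delta))/\epsilon)$ values, which are stored and reused. This order is optimal for $R/r\ge\sqrt n+1$ and small $\epsilon,\delta$. The expected number of eigenvalue computations is $\mathrm O((n\Lambda+\ln(1/\delta))/\epsilon)$, where $\Lambda=\ln(2\sqrt nR/r)$, plus a term that grows like $\epsilon^{-1/2}$ up to logarithms. We also show that black-box algorithms need $\Omega(n\Lambda/(\epsilon\ln^2\Lambda))$ such computations when $n$ is large, $n\le R/r\le\exp(n^{1/3})$, $\exp(-n^{1/4})\le\epsilon\le1/n$, and the matrix size is unrestricted.

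**Keywords:** randomized algorithms, parameter-dependent linear matrix inequalities, probabilistic solutions, sample reuse, cutting-plane methods, lower bounds.

## 1. Introduction

Robust control design often leads to a linear matrix inequality (LMI) that has to hold for every value of an uncertain parameter. Sequential randomized algorithms draw one parameter value at a time and correct a candidate when the corresponding LMI fails. Oishi [18] supplied them with a stopping rule. His main result, Theorem 12 of [18], bounds the number of iterations by $\mathrm O((R/r)^2\epsilon^{-1}\ln(R/(r\delta)))$. Theorem 21 of [18] is its ellipsoid-based counterpart.

An iteration spends two resources: a *draw* of a parameter value and a *test*, that is, an eigenvalue computation. Subsequent work falls into two groups.

The first group remains sequential. It refines the update rule [6], the validation rule [1], or the analysis [19]. The best order known to us for the number of draws comes from Littlestone's conversion of a bound on updates into a sample bound [15]; see also [4]. With a center-of-gravity update [2], the conversion gives $\mathrm O((n\Lambda+\ln(1/\delta))/\epsilon)$ draws.

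The second group is the scenario approach [5, 7]. It needs only $\mathrm O((n+\ln(1/\delta))/\epsilon)$ draws, but its guarantee concerns the exact optimizer of the sampled problem. Clarkson's algorithm [9] finds this optimizer with $\mathrm O(n)$ tests per draw, besides solving small subproblems. Uniform convergence [8] permits inexact solvers, at the price of a factor $\ln(1/\epsilon)$ and a dependence on the matrix size.

The first contribution of this paper is an algorithm that combines the draws of the second group with the tests of the first. It is a cutting-plane method run on one fixed sample. The main step is to show that such a method does not overfit, however many constraints it selects from the sample. The second contribution is a lower bound showing that, for black-box algorithms and in the range stated above, the factor $\Lambda$ in the number of tests can be improved by at most $\ln^2\Lambda$.

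The table gives the orders for fixed $\delta$, omitting terms that grow more slowly than $1/\epsilon$.

| Method | Draws | Tests |
|---|---|---|
| Theorem 12 of [18] | $(R/r)^2\ln(R/r)/\epsilon$ | the same |
| Theorem 21 of [18] | $n^2\Lambda\ln(n\Lambda)/\epsilon$ | the same |
| Center of gravity with online-to-batch conversion | $n\Lambda/\epsilon$ | $n\Lambda/\epsilon$ |
| Scenario approach with Clarkson's algorithm | $n/\epsilon$ | $n^2/\epsilon$ |
| **Theorem 5** | $n/\epsilon$ | $n\Lambda/\epsilon$ |
| Lower bounds, in the ranges of Section 5 | $n/\epsilon$ [11] | $n\Lambda/(\epsilon\ln^2\Lambda)$ |

The improvement on [18] is meant for $R/r\ge\sqrt n$. For smaller ratios, applying [15] to the gradient-based algorithm already gives a bound on the draws of the same order or better. The improvement on Clarkson's algorithm applies when $\Lambda$ is small compared with $n$.

Section 2 fixes the problem, and Section 3 explains why a sample can be reused. Section 4 contains the algorithm and the main theorem. Section 5 gives lower bounds, and Section 6 treats optimization. The longer proofs are in the appendices.

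We write $\overline\lambda[A]$ for the largest eigenvalue of a symmetric matrix $A$, vol for volume in $\mathbb R^n$, and $a^+$ for $\max\{a,0\}$. Balls are open and Euclidean. We count arithmetic operations on real numbers.

## 2. Problem

Let $n\ge2$, and let
$$V(x,\theta)=V_0(\theta)+\sum_{l=1}^nx_lV_l(\theta)$$
be a symmetric matrix depending measurably on $\theta\in\Theta$. A probability measure $P$ on $\Theta$ is given. Put
$$S=\{x:V(x,\theta)\prec O\text{ for all }\theta\in\Theta\},\qquad v(x)=P\{\theta:V(x,\theta)\not\prec O\}.$$
As in [18], a *probabilistic solution* is a point with $v(x)<\epsilon$, and $O_R$ is the ball of radius $R$ about a given point $x^{(0)}$.

**Problem 1.** Given $R>r>0$ and $\epsilon,\delta\in(0,1)$, either output a point or declare that $O_R\cap S$ contains no ball of radius $r$. A declaration must always be correct. The probability of outputting a point that is not a probabilistic solution must be at most $\delta$. □

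A *draw* produces an independent parameter value with law $P$. A *test* at $(x,\theta)$ returns $\overline\lambda[V(x,\theta)]$ and the subgradient in $x$ given by a corresponding eigenvector. Nothing is assumed about the matrix size or the form of the dependence on $\theta$.

## 3. Reuse of a sample

Draw $\theta^{(1)},\dots,\theta^{(N)}$. For $I\subseteq\{1,\dots,N\}$, define
$$C_i=\{x:V(x,\theta^{(i)})\prec O\},\qquad K_I=O_R\cap\bigcap_{i\in I}C_i,\qquad J(x)=\{i:x\notin C_i\}.$$

A small set $J(x)$ does not by itself imply a small $v(x)$ when $x$ has been chosen from the sample. A union bound over the possible runs of a cutting-plane method costs at least its number of updates, which is of order $n\Lambda$. The next result removes this cost for a suitably randomized point.

**Proposition 2.** *Let $G\subseteq\{1,\dots,N\}$ depend in any way on the sample and on auxiliary randomness, with $K_G\ne\emptyset$. Let $X$ be the average of 18 independent uniform points of $K_G$. Then, for every $\kappa\ge0$,*
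$$\Pr\{v(X)\ge\epsilon\text{ and }|J(X)|\le\kappa\}\le288^n\,4^\kappa\,\mathrm e^{-\epsilon N/4}.$$

The size of $G$ does not appear in this bound. The proof, in Appendix A, compares $K_G$ with the set cut out by a random half of the sample. It combines a change of measure of the kind used in PAC-Bayesian analysis [3] and the subsampling argument of Clarkson and Shor [10] with inequalities for polar bodies.

It remains to make $|J(X)|$ small. A constraint that removes only a small part of $K_G$ gives little progress when it is added to $G$. Averaging makes such constraints harmless.

**Lemma 3.** *Let $K$ be a nonempty bounded open convex set and $C$ an open convex set. Put $p=\operatorname{vol}(K\setminus C)/\operatorname{vol}K$. The average $X$ of 18 independent uniform points of $K$ satisfies $\Pr\{X\notin C\}\le2^{15}p^6$.*

*Proof.* Given $X$, the 18 points are uniformly distributed on a convex set. Each of them therefore has a log-concave conditional density, whose mean is $X$ by symmetry.

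Grünbaum's inequality states that a log-concave density gives mass at least $1/\mathrm e$ to every closed half space containing its mean [17]. If $X\notin C$, one such half space is disjoint from $C$. The number $Y$ of points outside $C$ then has conditional mean at least $18/\mathrm e>6$. Since $\binom Y6\ge Y-5$, we obtain
$$\Pr\{X\notin C\}\le\mathbb E\binom Y6=\binom{18}6p^6\le2^{15}p^6.\qquad\square$$

## 4. Algorithm

The algorithm uses two standard subroutines. Both access $K_G$ through a separation oracle that costs at most $|G|$ tests per call.

*Ball check.* Let $e_1,\dots,e_n$ be the coordinate vectors. Apply the ellipsoid method, started from $O_R$, to
$$\{x:x\pm(r/2)e_l\in K_G\text{ for }l=1,\dots,n\}.$$
If $K_G$ contains a ball of radius $r$, this set contains a ball of radius $r/2$. Within $\mathrm O(n^2\ln(2R/r))$ steps, the method either finds a point of the set or proves that $K_G$ contains no ball of radius $r$. In the former case we say that the check *passes*. The point found is then the center of a ball of radius $r/(2\sqrt n)$ in $K_G$.

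*Sampler.* Suppose that a convex subset of $O_R$ is given by a separation oracle and contains a known ball of radius $\rho$. Ellipsoidal rounding [12] followed by a random walk [16, 17] produces a point whose law is within total variation distance $\eta$ of the uniform law. The numbers of oracle calls and arithmetic operations are polynomial in $n$, $\ln(R/\rho)$ and $\ln(1/\eta)$.

We set
$$\kappa=n+\lceil\ln(4/\delta)\rceil,\qquad N=\lceil30\kappa/\epsilon\rceil,\qquad\overline\jmath=\lceil\log_2(4/\delta)\rceil,$$
$$\Lambda=\ln(2\sqrt nR/r),\qquad M=n\Lambda+1,\qquad p_0=\epsilon^{1/6}/16,\qquad\overline t=\lceil32M/p_0^6\rceil,$$
$$\overline\ell=\lceil M/p_0+256\,\overline t\,p_0^5\rceil,\qquad s=\lceil8p_0^{-1}\ln(16N(\overline\ell+1))\rceil.$$
The sampler is run with $\eta=\delta/[8\overline\jmath((\overline\ell+1)s+18)]$.

**Algorithm 4.**

0. Draw and store $\theta^{(1)},\dots,\theta^{(N)}$.
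1. Begin an *attempt*. Set $G:=\emptyset$ and choose $t$ uniformly from $\{0,\dots,\overline t-1\}$. Generate $s$ independent points of $K_G$ with the sampler, and call them *probes*.
2. Perform the following iteration $t$ times. Choose an index $i\le N$ and five probes, uniformly and independently. If all five lie outside $C_i$, make an *update*:
   - Add $i$ to $G$. If $|G|>\overline\ell$, go to Step 4.
   - Run the ball check. If it does not pass, stop with no output.
   - Replace the probes by $s$ new points of $K_G$.
3. Let $X$ be the average of 18 new points of $K_G$. Compute $J(X)$ with $N$ tests. If $|J(X)|\le\kappa$, output $X$ and stop.
4. If fewer than $\overline\jmath$ attempts have been made, return to Step 1. Otherwise output $x^{(0)}$ and stop. □

Stopping at a random time is a familiar device in online-to-batch conversion [13]. The following theorem is our main result. Its proof is in Appendix B.

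**Theorem 5.** *Algorithm 4 has the following properties.*

*(a) It makes*
$$N=\left\lceil\frac{30}\epsilon\Big(n+\Big\lceil\ln\frac4\delta\Big\rceil\Big)\right\rceil$$
*draws. Its expected number of tests is at most $2\overline k$, and its number of tests never exceeds $\overline\jmath\,\overline k$, where*
$$\overline k=\mathrm O\Big(\frac{n\Lambda+\ln(1/\delta)}\epsilon\Big)+\frac1{\sqrt\epsilon}\operatorname{poly}\Big(n,\Lambda,\ln\frac1{\epsilon\delta}\Big).$$
*Its remaining work is polynomial in $n$, $\Lambda$, $1/\epsilon$ and $\ln(1/\delta)$.*

*(b) If it stops with no output, then $O_R\cap S$ contains no ball of radius $r$.*

*(c) The probability that it outputs a point that is not a probabilistic solution is at most $\delta$.*

Statements (b) and (c) are the guarantees of Theorem 12 of [18], again without a feasibility assumption. Statement (a) removes $R$ and $r$ from the number of draws.

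**Remark 6.** The constant in the bound on tests is very large, and we make no claim of practical speed. The algorithm also stores its sample, unlike those of [18]. Remark 9 shows that this storage is necessary in the range covered by our lower bound. □

## 5. Lower bounds

The number of draws is optimal up to a constant when $R/r\ge\sqrt n+1$, $\epsilon\le1/8$ and $\delta\le1/100$. To see this, take $x^{(0)}=0$ and the constraints $\sigma_\theta x_\theta>0$, where $\theta\in\{1,\dots,n\}$ and the signs $\sigma$ are unknown. The ball of radius $r$ about $r\sigma$ lies in $O_R\cap S$. A probabilistic solution predicts the signs with error below $\epsilon$, which requires $\Omega((n+\ln(1/\delta))/\epsilon)$ examples [11].

For tests, we call an algorithm *black-box* if it is given only a label for each drawn value and can use that label only to request tests. It may be randomized, choose test points freely, and remember all answers. It *holds* a value as long as it retains the right to test it. The algorithms of [18] and Algorithm 4 are of this type. At a multiple eigenvalue, the choice of eigenvector is part of the instance.

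**Theorem 7.** *There is an absolute constant $c_0$ with the following property. Let $D\ge2$ and $T\ge1$ be integers, and suppose that*
$$\epsilon\le\frac1{16D},\qquad n\ge c_0D^2(\ln D)\ln(nT),\qquad\ln\frac Rr\ge\ln\sqrt n+c_0D\ln^2D.$$
*Consider a black-box algorithm that makes at most $T$ tests and $N'$ draws, and holds at most $m$ values at a time. Suppose that it outputs a probabilistic solution with probability greater than $1/4$ on every instance, of any matrix size, in which $O_R\cap S$ contains a ball of radius $r$. Then*
$$\min\{T,\ N'+Dm\}\ge\frac{nD}{600\,\epsilon}.$$

The proof is in Appendix C. Its LMIs are diagonal and may have exponentially many rows. The theorem therefore says nothing about algorithms that inspect the coefficients of small LMIs.

**Corollary 8.** *Let $n$ be sufficiently large, $n\le R/r\le\exp(n^{1/3})$, $\exp(-n^{1/4})\le\epsilon\le1/n$ and $\delta\le1/2$. Every black-box algorithm that solves Problem 1 for all matrix sizes needs an expected number of tests $\Omega(n\Lambda/(\epsilon\ln^2\Lambda))$ on some instance.*

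*Proof.* Truncate the algorithm at $T$ tests, where $T$ is five times its worst expected number, rounded up. It still succeeds with probability at least $3/10$ on the instances of Theorem 7. If $T>\exp(2n^{1/4})$, the claim is immediate. Otherwise Theorem 7 applies with $D=\lfloor c\Lambda/\ln^2\Lambda\rfloor$ for a small absolute constant $c$. □

Within this range, fix $\delta$ and let $\epsilon\le n^{-c'}$ for a large absolute constant $c'$. The first term of $\overline k$ then dominates, so Algorithm 4 is within a factor $\mathrm O(\ln^2\Lambda)$ of the least possible number of tests.

**Remark 9.** Under the hypotheses of Theorem 7, holding at most $n/(1200\epsilon)$ values forces at least $nD/(1200\epsilon)$ draws. When $D$ is large, an algorithm with $\mathrm O(n/\epsilon)$ draws must therefore hold $\Omega(n/\epsilon)$ of them. □

## 6. Optimization

Section 6 of [18] minimizes a performance index $\gamma$ in a monotone family $V_\gamma$ by $\overline m$ bisection steps, each with new draws. With Algorithm 4, one sample serves all the steps.

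The bisection can visit only $2^{\overline m}-1$ values of $\gamma$, which are fixed in advance. Use a common sample and replace $\delta$ by $2^{-\overline m}\delta$. By Theorem 5(c) and a union bound over these values, all outputs are probabilistic solutions for their respective $\gamma$ with probability at least $1-\delta$. Every declaration is correct by Theorem 5(b). The total number of draws is
$$\mathrm O\big((n+\overline m+\ln(1/\delta))/\epsilon\big),$$
so $\overline m$ enters additively.

## 7. Conclusion

Reusing one sample gives the guarantees of Oishi's stopping rule with a number of draws independent of $R/r$. The leading term in the number of tests remains that of a cutting-plane method. For black-box algorithms, in the range of Corollary 8, this term is optimal up to a factor $\ln^2\Lambda$. It remains open to close that gap and to remove the additive term from Theorem 5.

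## A. Proof of Proposition 2

Let $\omega_n$ be the volume of the unit ball. We use the following facts about a convex body $K$, and about an origin-symmetric convex body $L$ with polar $L^\circ$:
$$2^n\operatorname{vol}K\le\operatorname{vol}(K-K)\le4^n\operatorname{vol}K,\tag{1}$$
$$2^{-n}\omega_n^2\le\operatorname{vol}L\cdot\operatorname{vol}L^\circ\le\omega_n^2.\tag{2}$$
The bounds in (1) follow from the Brunn–Minkowski and Rogers–Shephard inequalities. The upper bound in (2) is the Blaschke–Santaló inequality [20]. The lower bound follows from Kuperberg's estimate $\operatorname{vol}L\cdot\operatorname{vol}L^\circ\ge\pi^n/n!$ [14], because $\omega_n^2\le(2\pi)^n/n!$.

**Lemma 10.** *If $K_A\ne\emptyset$, then*
$$\frac1{\operatorname{vol}K_A}\le16^n\,2^{-|A|}\sum_{I\subseteq A}\frac1{\operatorname{vol}K_I}.$$

*Proof.* Let $h_I$ be the support function of $K_I$, and put $L_I=K_I-K_I$. Then
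$$L_I^\circ=\{u:h_I(u)+h_I(-u)\le1\}.$$

Fix $u\ne0$. The sets $O_R$ and $O_R\cap C_i$, $i\in A$, have a common point, but none in the half space $\{x:u^{\mathrm T}x>h_A(u)\}$. By Helly's theorem, at most $n$ of them already have no common point in that half space. Hence $h_B(u)=h_A(u)$ for some $B\subseteq A$ with $|B|\le n$. There is a similar set for $-u$.

A uniformly random $I\subseteq A$ contains both sets with probability at least $4^{-n}$. Each point of $L_A^\circ$ therefore belongs to $L_I^\circ$ with at least this probability. Integrating and using (1) and (2), we get
$$2^{-n}\omega_n^2\,\mathbb E\frac1{\operatorname{vol}K_I}\ \ge\ \mathbb E\operatorname{vol}L_I^\circ\ \ge\ 4^{-n}\operatorname{vol}L_A^\circ\ \ge\ \frac{32^{-n}\omega_n^2}{\operatorname{vol}K_A}.\qquad\square$$

We now prove the proposition. Condition on the sample and on $G$. Conditioning further on 17 of the points shows that the density of $X$ is at most $18^n/\operatorname{vol}K_G$. This density vanishes outside $K_G$.

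For $x\in K_G$, let $A$ be the complement of $J(x)$. Then $G\subseteq A$, so $x\in K_A\subseteq K_G$. Moreover, $I\subseteq A$ holds exactly when $x\in K_I$. By Lemma 10, the density of $X$ at $x$ is at most
$$288^n\,2^{|J(x)|-N}\sum_{I\subseteq\{1,\dots,N\}}\frac{\mathbf 1\{x\in K_I\}}{\operatorname{vol}K_I},$$
where terms with $K_I=\emptyset$ are zero. This bound no longer involves $G$.

When $|J(x)|\le\kappa$, we have $2^{|J(x)|}\le4^\kappa2^{-|J(x)|}$. The probability in the proposition is thus at most
$$288^n4^\kappa\,2^{-N}\sum_I\mathbb E\int_{K_I}\frac{\mathbf 1\{v(x)\ge\epsilon\}\,2^{-|J(x)|}}{\operatorname{vol}K_I}\,\mathrm dx.$$
Fix $I$ and the draws indexed by it. For $x\in K_I$, averaging $2^{-|J(x)|}$ over the other draws gives $(1-v(x)/2)^{N-|I|}$. The term indexed by $I$ is therefore at most $(1-\epsilon/2)^{N-|I|}$. Finally,
$$2^{-N}\sum_I(1-\epsilon/2)^{N-|I|}=(1-\epsilon/4)^N\le\mathrm e^{-\epsilon N/4}.\qquad\square$$

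## B. Proof of Theorem 5

**Lemma 11.** *For every fixed sample, an attempt reaches Step 4 with probability at most $1/2$.*

*Proof.* Suppose first that the sampler is exact. Imagine running Step 2 for $\overline t$ iterations, unless it is interrupted by one of its two exits. The actual attempt is obtained by cutting this run at the independent time $t$.

At any stage, let $p_i$ be the fraction of the volume of $K_G$ outside $C_i$, and let $\widehat p_i$ be the fraction of probes outside $C_i$. An update with index $i$ lowers $\ln\operatorname{vol}K_G$ by at least $p_i$. After a passed ball check, $\operatorname{vol}K_G\ge\mathrm e^{-n\Lambda}\operatorname{vol}O_R$. Every update except possibly the last is followed by a passed check, so
$$\sum_{\text{updates}}p_i\le n\Lambda+1=M.\tag{3}$$

Call a set of probes *good* if, for every $i$,
$$\widehat p_i\le2\max\{p_i,p_0\},\qquad\text{and}\qquad\widehat p_i\ge p_i/2\ \text{ whenever }p_i\ge p_0.$$
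By Chernoff bounds, a set fails to be good with probability at most $2N\mathrm e^{-sp_0/8}$. At most $\overline\ell+1$ sets are generated, so all are good except with probability $1/8$. In the next two estimates we end the imagined run at the first set that is not good.

By (3), at most $M/p_0$ updates have $p_i\ge p_0$. An iteration makes an update with $p_i<p_0$ with probability at most $32p_0^5$. By Markov's inequality, $|G|$ exceeds $\overline\ell$ with probability at most $1/8$.

The conditional expected contribution of an iteration to (3) is
$$\frac1N\sum_i\widehat p_i^{\,5}p_i\ge\frac1{32}\Big(\frac1N\sum_ip_i^6-p_0^6\Big).$$
Let $\mathcal A$ be the event that the run is still active at time $t$. Summing over the iterations gives
$$\mathbb E\Big[\mathbf 1_{\mathcal A}\frac1N\sum_ip_i^6\Big]\le\frac{32M}{\overline t}+p_0^6\le2p_0^6,$$
where the $p_i$ are taken at time $t$. Lemma 3, together with $N\le31\kappa/\epsilon$ and $p_0^6=2^{-24}\epsilon$, yields
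$$\mathbb E[\mathbf 1_{\mathcal A}|J(X)|]\le2^{16}Np_0^6\le\kappa/8.$$
Thus $\mathcal A$ occurs with $|J(X)|>\kappa$ with probability at most $1/8$.

An attempt generates at most $(\overline\ell+1)s+18$ points. The actual and exact samplers can therefore be coupled to agree throughout it, except with probability $\delta/(8\overline\jmath)\le1/8$. The four exceptional probabilities sum to at most $1/2$. □

(a) Draws occur only in Step 0. By Lemma 11, the expected number of attempts is at most two, and there are never more than $\overline\jmath$.

Outside the subroutines, an attempt makes at most
$$5\overline t+N=\mathrm O((n\Lambda+\ln(1/\delta))/\epsilon)$$
tests. It calls the subroutines $\mathrm O(\overline\ell s)$ times, always with $|G|\le\overline\ell$. These calls cost $\overline\ell^{\,2}s\operatorname{poly}(n,\Lambda,\ln(1/\eta))$ tests. Since $\overline\ell=\mathrm O(M\epsilon^{-1/6})$ and $s=\mathrm O(\epsilon^{-1/6}\ln(N\overline\ell))$, this gives the second term of $\overline k$. The arithmetic bound follows from the same counts.

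(b) The algorithm gives no output only when the ball check proves that $K_G$ contains no ball of radius $r$. The claim follows from $O_R\cap S\subseteq K_G$.

(c) All attempts reach Step 4 with probability at most $2^{-\overline\jmath}\le\delta/4$. With an exact sampler, Proposition 2 bounds the probability of an incorrect output in Step 3 by
$$\overline\jmath\,288^n4^\kappa\mathrm e^{-7.5\kappa}\le\mathrm e^{-(\kappa-n)}\le\delta/4,$$
where we used $\overline\jmath\le4/\delta\le\mathrm e^{\kappa-n}$. To apply the proposition to an attempt that does not reach Step 3, give it a fictitious candidate with $G=\emptyset$. Sampler errors add at most $\delta/8$ over all attempts. The total is less than $\delta$. □

## C. Proof of Theorem 7

The instance has $D$ layers of rare constraints. Tests reveal nothing about a layer until a hidden set of coordinates in the preceding layer has been located. Hiding a random set from oracle queries is a standard technique; see, for example, [21]. We must also prevent mixtures of earlier candidates from being solutions. The following weights do this, using exponential shifts as in [22].

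**Lemma 12.** *There is an absolute constant $c_1$ such that, for $D\ge2$ and $q=\lceil c_1D\ln D\rceil$, there exist numbers*
$$1\ge w_{g,1}\ge\dots\ge w_{g,D+1}\ge\exp(-c_1D\ln^2D),\qquad g=1,\dots,q,$$
*with the following property. For every positive vector $y\in\mathbb R^{D+1}$, at least $q/2$ indices $g$ admit a $k$ with*
$$w_{g,k}y_k>66D\sum_{l\ne k}w_{g,l}y_l.\tag{4}$$

*Proof.* Put $\lambda=1+\ln(66D^2)$ and $H=10\lambda\ln(20(D+1))$. Let the $E_{g,k}$ be independent exponential variables with mean $10\lambda$. Set
$$E'_{g,k}=\min\{E_{g,k},H\},\qquad w_{g,k}=\exp(E'_{g,k}-kH).$$
These weights have the stated order and range if $c_1$ is large.

Fix $u\in\mathbb R^{D+1}$ and $g$. For every real $z$,
$$\Pr\{E_{g,k}>z+\lambda\}\ge\mathrm e^{-1/10}\Pr\{E_{g,k}>z\}.$$
Condition on the other variables and sum over $k$. It follows that the largest of the numbers $u_k+E_{g,k}$ leads the others by more than $\lambda$ with probability at least $\mathrm e^{-1/10}$. Truncation changes one of them with probability at most $1/20$. The same event for $E'$ thus has probability at least $0.85$. By Hoeffding's inequality, it holds for at least half of the indices $g$, except with probability $\mathrm e^{-q/5}$.

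There are at most $(H+3)^{D+1}$ integer vectors with entries between $-\lceil H\rceil-1$ and $0$. For large $c_1$, some realization works for all of them.

Given $y$, take $u_k=\ln y_k-kH$, and subtract a constant so that $\max_ku_k=0$. Put $u'_k=\max\{\lceil u_k\rceil,-\lceil H\rceil-1\}$. An index maximizing $u'_k+E'_{g,k}$ has $u'_k\ge-H$, so it satisfies $u_k>u'_k-1$. All other indices satisfy $u_l\le u'_l$. A lead exceeding $\lambda$ for $u'$ therefore gives a lead exceeding $\ln(66D^2)$ for $u$, which implies (4). □

**The instance.** Let $b=\lfloor n/(4q)\rfloor$. Form $q$ groups of $4b$ coordinates and ignore any remaining coordinates. In formulas involving a coordinate $i$, the letter $g$ denotes its group.

Give each coordinate an independent uniform label $t_i\in\{1,\dots,4D\}$. Let $U_{g,e}$ consist of the coordinates in group $g$ with $t_i\ge e$. Call the labels *regular* if every group satisfies $|U_{g,D+1}|\ge2b$ and contains at least $b/(16D)$ coordinates with $t_i=e$ for each $e\le D$. For irregular labels we use an arbitrary feasible instance. The following definitions concern regular labels.

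For $e\le D$, a set $Z\subseteq U_{g,e}$ is *$e$-admissible* if $|Z|=b$ and at least $b/(16D)$ of its members have $t_i=e$. Define $a_e(x)\in\mathbb R^q$ by
$$a_e(x)_g=\min\Big\{\frac1b\sum_{i\in Z}x_i:Z\subseteq U_{g,e}\text{ is }e\text{-admissible}\Big\}.$$
For $a\in\mathbb R^q$, put
$$y_k(a)=\min\Big\{1,\min_g\frac{a_g}{w_{g,k}}\Big\},\qquad\phi_e(a)=\max_g(w_{g,e}-a_g),$$
$$B_{i,e}(x,a)=x_i-33D\sum_kw_{g,k}y_k(a)+L_0\,\phi_e(a)^+,$$
$$F_{i,d}(x,a)=x_i-66D\sum_{k\ne d}w_{g,k}y_k(a).$$

We choose $L_0$, independently of the labels, so that
$$F_{i,d'}(x,a)\le B_{i,d}(x,a)\qquad\text{for all }x,a\text{ and }d'>d.\tag{5}$$
To see that this is possible, note that the difference between the two sides is
$$33D\Big[w_{g,d'}y_{d'}(a)-\sum_{k\ne d'}w_{g,k}y_k(a)\Big]-L_0\,\phi_d(a)^+.$$
If $\phi_d(a)\le0$, then all $y_k$ are positive and $y_d=1$, so the bracket is nonpositive. The bracket is Lipschitz, and adding $\phi_d(a)^+$ to every entry of $a$ reduces the general case to this one.

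The parameter set consists of a type $0$ and the types $(i,d)$ with $d\le D$. Each type $(i,d)$ has probability $p=2\epsilon/(bq)$. Their total probability is $8D\epsilon\le1/2$, and type $0$ has the rest.

The function $\overline\lambda[V(x,\theta)]$ is the maximum of the following pieces, each assigned a *level* $e\le D$.

- Every type has the *common pieces* $\phi_e(a_e(x))$ and $B_{i,e}(x,a_e(x))$, for all $e$ and all $i$ with $t_i\ge e$.
- If $t_i>d$, type $(i,d)$ also has the pieces $F_{i,d}(x,a_e(x))$ for $d\le e\le\min\{t_i,D\}$.

The functions $\phi_e$, $B_{i,e}$ and $F_{i,d}$ are convex, piecewise affine and nonincreasing in $a$. The components of $a_e$ are concave and piecewise affine. Each maximum is therefore the largest eigenvalue of a diagonal affine matrix. Repeating rows makes the matrix sizes equal.

A test uses the first active piece, with the pieces ordered first by level. Within a piece, it uses the lexicographically first minimizing sets $Z$. All other ties are resolved by fixed rules independent of the labels.

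**Feasibility.** Let $r_0=\exp(-c_1D\ln^2D)$. Put $l(i)=\min\{t_i,D+1\}$ and $x_i^*=32Dw_{g,l(i)}$, with unused coordinates zero. Admissibility gives $a_e(x^*)_g\ge2w_{g,e}$. Hence $\|x-x^*\|<r_0$ implies
$$a_e(x)_g>w_{g,e},\qquad x_i<33Dw_{g,l(i)}.$$
At such a point, $\phi_e(a_e(x))<0$, all $y_k(a_e(x))$ are positive, and $y_k(a_e(x))=1$ for $k\ge e$. Every piece involving $x_i$ as its first term has $l(i)\ge e$, and every piece $F_{i,d}$ has $l(i)>d$. The summand with $k=l(i)$ therefore makes each such piece negative.

So $S$ contains a ball of radius $r_0$ within distance $33D\sqrt n$ of the origin. For large $c_0$, translation and scaling give an instance for the prescribed $R$ and $r$.

**Later levels are hidden.** Fix $d\le D$. Let $Z_g(x)$ be the lexicographically first set of $b$ smallest coordinates of $x$ in $U_{g,d}$, and let $\overline a(x)_g$ be their average. Call $x$ *ordinary at level $d$* if every $Z_g(x)$ is $d$-admissible. At such a point,
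$$a_d(x)=\overline a(x)\le a_e(x)\qquad(e>d),$$
because an $e$-admissible set is a subset of $U_{g,d}$ of size $b$.

Every piece of level $e>d$ is then bounded by a piece of level $d$. For common pieces, use monotonicity and $\phi_e\le\phi_d$. For $F_{i,d'}$ with $d'\le d$, use the piece $F_{i,d'}$ of level $d$, which is present. For $d'>d$, use (5).

Consequently, the answer to a test at an ordinary point is determined by the following information:

- the numbers $\min\{t_i,d\}$ for all $i$;
- the type of the tested value, if it is $(i,d')$ with $d'\le d$;
- whether $t_i=d$, if that type is $(i,d)$.

All other types give the same answer as type $0$.

**A simulated run.** Put $\tau=\lfloor1/(32p)\rfloor$. For large $c_0$, we have $bq\ge n/8$ and $\tau\ge n/(600\epsilon)$. Suppose for contradiction that
$$\min\{T,N'+Dm\}<D\tau.\tag{6}$$

Divide the run into rounds $d=1,\dots,D$. A *trial* is the first test of a particular drawn value within a round, and a round ends after $\tau$ trials.

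In round $d$, disclose the information listed above as it becomes relevant. Answer every test using only the pieces of level at most $d$, with $\overline a$ in place of $a_d$. End the simulation if it would exceed $T$ tests, finishes round $D$, or meets an undefined expression. The last case can occur only for irregular labels.

We bound three exceptional events.

1. *The labels are irregular.* Chernoff bounds give probability at most $q(\mathrm e^{-b/6}+D\mathrm e^{-b/(8D)})$.

2. *In some round $d$, more than $b/2$ types $(i,d)$ from one group are disclosed.* An undisclosed value is known only to avoid certain nonzero types. Since type $0$ has probability at least $1/2$, each nonzero type has conditional probability at most $2p$. A trial therefore discloses a type $(i,d)$ from a given group with probability at most $8bp$. Since $8bp\tau\le b/4$, the event has probability at most $qD\mathrm e^{-b/12}$.

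3. *Before event 2 occurs, a test point or the output is not ordinary at the current level $d$.* Each $Z_g(x)$ contains at least $b/2$ coordinates whose labels are known only to be at least $d$. These labels are conditionally independent, and each equals $d$ with probability at least $1/(4D)$. Thus $Z_g(x)$ is inadmissible with probability at most $\mathrm e^{-b/(64D)}$. There are at most $q(T+1)$ sets to consider.

The total probability is at most
$$q(T+2D+2)\,\mathrm e^{-b/(64D)}\le1/4$$
when $c_0$ is large. Outside these events, the real and simulated runs coincide.

The number of trials is at most $T$. It is also at most $N'+Dm$, because each trial uses a value drawn in that round or held at its start. By (6), the algorithm finishes during some round $d\le D$, and any output is ordinary at level $d$.

**The output fails.** Let $x$ be such an output. If a common piece is nonnegative at $x$, then $v(x)=1$. Otherwise $y=y(a_d(x))$ is positive, with $y_k=1$ for $k\ge d$.

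At least $q/2$ groups have an index $k$ satisfying (4). This index is at most $d$, since $w_{g,k}y_k\le w_{g,d}y_d$ for $k>d$. In each of these groups, the set $U_{g,D+1}\setminus Z_g(x)$ has at least $b$ members. Every such member $i$ satisfies
$$x_i\ge a_d(x)_g\ge w_{g,k}y_k>66D\sum_{l\ne k}w_{g,l}y_l.$$
The piece $F_{i,k}(x,a_d(x))$ is present in type $(i,k)$ and is positive. Hence $v(x)\ge(qb/2)p=\epsilon$.

Averaged over the labels, the algorithm succeeds with probability at most $1/4$. This contradicts its assumed guarantee, so (6) is false. □
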